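# Cross Validation in Compressive Sensing Beyond the CV Residual

Claude

*Autonomous unpublished manuscript*

**Abstract.** In compressive sensing, cross validation (CV) sets aside $m$ Gaussian measurements and scores each of $d$ recovered signals by its residual on them. The residual ignores the positions of the recovered signals relative to one another, although these are known. This paper determines what that costs. We first construct confidence intervals for the recovery error that remain valid after any data-dependent selection, at every sample size. When $1\ll\log d\ll m$, they reach relative accuracy $\epsilon$ with $(2+o(1))\epsilon^{-2}\log d$ measurements. This is optimal, and it is half of what the residual needs. We then show that selecting a signal whose error is within a factor $K$ of the best takes
$$(1+o(1))\,\frac{2\log d}{\log\big(K^2/(2K-1)\big)}$$
measurements in the worst case. Choosing the smallest residual needs more for every $K$, and twice as many as $K\to1$. For fixed $K$, no other linear measurements do better, even adaptive and noiseless ones.

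## 1 Introduction

Compressive sensing recovers a signal from a small number of linear measurements. When the sparsity and the noise level are unknown, a recovery algorithm produces a list of signals, one for each iteration count or parameter value. Cross validation reserves a few measurements to judge this list.

Zhang, Chen, Boufounos and Gu [1] single out two general CV problems: estimating the error of a recovered signal, and comparing the errors of recovered signals. They solve both with the CV residual. Their OMP-CV algorithm, a cross-validated orthogonal matching pursuit, returns the iterate with the smallest residual. The same residual is then used to estimate the error of that iterate [1, Remark 7].

One of their findings is that the reliability of a comparison depends on the correlation $\rho_{\rm g}$ between the two error vectors [1, Theorem 2]. So the geometry of the list matters. Much of that geometry is known, because the difference of two error vectors is the difference of two recovered signals. Yet the CV residual scores each signal as if it were alone. This suggests a question: *is the CV residual the best way to use the CV measurements, and if not, how many of them does it waste?*

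### 1.1 Related Works

Cross validation was brought to compressive sensing by Boufounos, Duarte and Baraniuk [2]. Ward [3] showed by the Johnson–Lindenstrauss lemma that $O(\epsilon^{-2}\log d)$ measurements make all $d$ residuals accurate to a factor $1\pm\epsilon$. The optimal leading constant in the distributional form of that lemma is $4$ [4], so a change of matrix cannot improve this argument. Gurjarpadhye, Bhatnagar and Rajwade [5] extended [1] to impulse noise, again scoring each signal separately.

In statistics, the order $\sqrt{(\log d)/m}$ is known to be unavoidable for rules that select one of $d$ predictors [6]. Validity after arbitrary selection is the criterion of Berk et al. [7], and inference conditional on a cross-validated choice is studied in [8]. We know of no earlier determination of the exact number of measurements for either general CV problem.

Several ingredients below are borrowed. Li, Hastie and Church [9] used known norms to improve estimates from random projections. Our reference point is computed by Q-aggregation [10]. The removal of dense spherical caps comes from the nearest neighbor data structure of Andoni and Razenshteyn [11]. Reduction to a Gaussian channel is a standard source of lower bounds in sparse recovery [12], and our likelihood threshold argument is the usual one in channel coding [13].

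### 1.2 Our Contribution

We solve both general CV problems to first order for long, arbitrary lists.

1. (Recovery error estimation) The best simultaneous relative accuracy is $\sqrt{2(\log d)/m}$ when $1\ll\log d\ll m$. Explicit intervals with finite-sample coverage attain it. The CV residual attains only $\sqrt{4(\log d)/m}$.
2. (Recovery error comparison) Selection within a factor $K$ has a sharp threshold at $m=(\log d)/C(K)$. For the smallest residual, the threshold is $m=(\log d)/C_0(K)$. Here
$$C(K)=\frac12\log\frac{K^2}{2K-1},\qquad C_0(K)=\frac12\Big(\log K-1+\frac1K\Big).$$

Section 2 fixes the notation. Sections 3 and 4 treat estimation and comparison, Section 5 treats other CV matrices, and Section 6 concludes. The proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Notations

The reconstruction measurements play no part below. We therefore drop the subscript "cv" of [1] and rescale to unit variance. The CV measurements are
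$$y=Ax+\sigma\xi,$$
where $A\in\mathbb R^{m\times N}$ and $\xi\in\mathbb R^m$ have independent standard normal entries. The signal $x$ and the noise level $\sigma\ge0$ are unknown. The recovered signals $\hat x^1,\dots,\hat x^d$ are independent of $(A,\xi)$ and are treated as fixed.

Put $G=[A,\xi]$ and $v(z)=(x-z,\sigma)\in\mathbb R^{N+1}$, so that $y-Az=Gv(z)$. We identify $b\in\mathbb R^N$ with $(b,0)$. Define
$$v_p=v(\hat x^p),\qquad \varepsilon_p=\|v_p\|^2=\|x-\hat x^p\|^2+\sigma^2,\qquad \hat\varepsilon_p=\frac1m\|y-A\hat x^p\|^2 .$$
The *error* $\varepsilon_p$ is the generalized recovery error of [1], and we assume it is positive. The *CV residual* $\hat\varepsilon_p$ has the law of $\varepsilon_p\chi^2_m/m$. The *oracle index* $o$ minimizes $\varepsilon_p$.

An *instance* consists of $N$, the list, $x$ and $\sigma$. Estimators and selection rules see the list, $A$ and $y$, and may be randomized. Limits are taken as $d\to\infty$ along arbitrary sequences of instances, so all guarantees are uniform. We write $\cos(u,v)=\langle u,v\rangle/(\|u\|\|v\|)$, with value $0$ if either vector vanishes, and
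$$\eta=\sqrt{2(\log d)/m}.$$

### 2.2 Gaussian Estimates

**Lemma 1.** (a) For $K>1$, one has $\mathbb P(\chi^2_m\le m/K)\le e^{-mC_0(K)}$. If $K$ stays bounded and $mC_0(K)\to\infty$, this probability equals $e^{-(1+o(1))mC_0(K)}$.

(b) If $G$ is a standard Gaussian matrix with $k$ rows and $0<\zeta<1$, then for fixed $u,v$,
$$\mathbb P\big(|k^{-1}\langle Gu,Gv\rangle-\langle u,v\rangle|>\zeta\|u\|\|v\|\big)\le4e^{-k\zeta^2/8}.$$

Part (a) is Chernoff's bound together with the large and moderate deviation principles [14, Theorems 2.2.3 and 3.7.1]. Part (b) follows by polarization from the standard bound $\mathbb P(|\chi_k^2/k-1|>\zeta)\le2e^{-k\zeta^2/8}$.

**Lemma 2.** Let $G$ be a standard Gaussian matrix with $k\ge3$ rows. If $|\cos(u,v)|\le\delta<1$ and $0<t<1$, then
$$\mathbb P\big(\cos(Gu,Gv)\ge t\big)\le\Big(\frac{1+\delta}{1-\delta}\Big)^{k/2}(1-t^2)^{(k-2)/2}.$$

The proof is in Appendix A.

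## 3 Recovery Error Estimation after Selection

### 3.1 Anchored Intervals

Choose a reference point $z\in\mathbb R^N$, called the *anchor*. With $a=v(z)$ and $b_p=\hat x^p-z$, we have
$$\varepsilon_p=\|a\|^2+\|b_p\|^2-2\langle a,b_p\rangle. \tag{1}$$
The first term is common to all $p$, and the second is known. Only the third needs a union bound. Its estimation error is proportional to $2\|a\|\|b_p\|$, so we look for an anchor that keeps this product below about $\varepsilon_p$ for every $p$.

Split the measurements into a pilot part $(A_1,y_1)$ with $m_1\ge1$ rows and a main part $(A_2,y_2)$ with $n\ge3$ rows. Let $G_1,G_2$ be the corresponding parts of $G$. Given $\zeta>0$, take $z=\sum_q\lambda_q\hat x^q$, where the probability vector $\lambda$ minimizes
$$\Big\|y_1-A_1\sum_q\lambda_q\hat x^q\Big\|^2+4\zeta\sum_q\lambda_q\|y_1-A_1\hat x^q\|^2 . \tag{2}$$

**Lemma 3.** If $\zeta\le1/4$, then with probability at least $1-4d^2e^{-m_1\zeta^2/8}$,
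$$\|a\|^2+\|b_p\|^2\le(1+6\zeta)\varepsilon_p\quad\text{for all }p.$$

The proof is in Appendix B.

Now put $w=y_2-A_2z$ and $s_p=A_2b_p$. For $\alpha\in(0,1)$, define $\kappa$ and $t$ by
$$\mathbb P(|n/\chi^2_n-1|>\kappa)=\frac\alpha2,\qquad \mathbb P(|T|>t)=\frac{\alpha}{2d},$$
where $T$ has Student's law with $n-1$ degrees of freedom. The $p$-th *anchored interval* has center and half-length
$$\tilde\varepsilon_p=\frac{\|w\|^2}{n}+\|b_p\|^2-\frac{2\|b_p\|^2\langle w,s_p\rangle}{\|s_p\|^2},\qquad h_p=\frac{\kappa\|w\|^2}{n}+\frac{2t\,\|b_p\|^2\|w\|}{\sqrt{n-1}\,\|s_p\|}.$$
Fractions involving $s_p$ are read as $0$ when $b_p=0$.

**Theorem 1** (Estimation after selection).

(a) For every instance, $\mathbb P(|\tilde\varepsilon_p-\varepsilon_p|\le h_p\text{ for all }p)\ge1-\alpha$.

(b) Let $\alpha$ be fixed and $\eta\to0$. With $m_1=\lceil\eta m\rceil$ and $\zeta=\eta^{1/3}$,
$$\max_p\,h_p/\varepsilon_p\le(1+o_{\mathbb P}(1))\,\eta .$$

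The proof is in Appendix C. Part (a) covers the OMP-CV output, even though the same $m$ measurements were used to choose it. It needs no central limit approximation and no assumption on the reconstruction matrix.

### 3.2 Optimality

**Theorem 2** (Limits of estimation). Let $\eta\to0$.

(a) If $v_1,\dots,v_d$ are orthonormal, then every error equals $1$, but $\min_p\hat\varepsilon_p=1-(\sqrt2+o_{\mathbb P}(1))\eta$.

(b) There are lists such that, with $\sigma=1$, for every fixed $\theta<1$ and all estimators $\check\varepsilon_1,\dots,\check\varepsilon_d$,
$$\inf_x\ \mathbb P\big(|\check\varepsilon_p-\varepsilon_p|\le\theta\eta\,\varepsilon_p\text{ for all }p\big)\to0 .$$

The proof is in Appendix D. Thus the anchored estimator is optimal, and the residual needs twice as many measurements for the same accuracy.

**Remark 1.** Simultaneous coverage is necessary if intervals are to be valid after every selection rule. For a given instance, one admissible rule picks an index whose interval misses the true error, whenever such an index exists.

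## 4 Recovery Error Comparison among Many Signals

### 4.1 The Number of CV Measurements

**Definition 1.** A selected index $\hat p$ *succeeds* if $\varepsilon_{\hat p}\le K\varepsilon_o$. Let $\Pi_0(m,d,K)$ be the infimum, over instances, of the success probability of the smallest-residual rule. Let $\Pi(m,d,K)$ be the supremum of the same infimum over all rules.

In the next two theorems, $K>1$ may depend on $d$ but stays bounded, and $\gamma\in(0,\infty)$.

**Theorem 3** (The smallest residual). Suppose $mC_0(K)/\log d\to\gamma$. Then $\Pi_0\to1$ if $\gamma>1$, and $\Pi_0\to0$ if $\gamma<1$.

**Theorem 4** (Optimal comparison). Suppose $mC(K)/\log d\to\gamma$. Then $\Pi\to1$ if $\gamma>1$, and $\Pi\to0$ if $\gamma<1$. The second statement holds even when $\sigma$ is known and $x$ and all recovered signals are $1$-sparse.

The proofs are in Appendices E and F. With $c=1-1/K$,
$$C(K)-C_0(K)=\tfrac12\big(c-\log(1+c)\big)>0,$$
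so the smallest residual is never optimal.

**Table 1.** CV measurements required per unit of $\log d$.

| $K$ | $1+\epsilon$, $\epsilon\to0$ | $1.1$ | $1.5$ | $2$ | $4$ |
|---|---|---|---|---|---|
| Smallest residual | $4/\epsilon^2$ | $454$ | $27.7$ | $10.4$ | $3.14$ |
| Optimal rule | $2/\epsilon^2$ | $241$ | $17.0$ | $6.95$ | $2.42$ |

**Remark 2** (The role of $\rho_{\rm g}$). The smallest residual fails on orthogonal errors, where $\rho_{\rm g}=0$. This agrees with the observation in [1] that correlation helps. In the hard instance for Theorem 4, however, the wrong signals have $\rho_{\rm g}=1/2$.

To see why, take many error vectors of squared norm $\varepsilon$ and common correlation $\rho_{\rm g}$, and anchor at the centroid of the list. Then
$$2\|a\|\|b_p\|\approx2\varepsilon\sqrt{\rho_{\rm g}(1-\rho_{\rm g})},$$
which vanishes at both ends of $[0,1]$.

### 4.2 An Optimal Selection Algorithm

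When $K\to1$, it suffices to minimize $\tilde\varepsilon_p$. When $K$ is fixed, $\log d$ is proportional to $m$, and Lemma 3 no longer yields an accurate anchor from a small pilot. We use many anchors instead.

Suppose a group of signals lies near a sphere around $z$, with no direction shared by many members. Then most members have error close to $\|a\|^2+\|b_p\|^2$. If the oracle beats them by more than a factor $K$, then $\cos(a,b_o)$ is at least about $1-1/K$. A correlation test then keeps the oracle and discards most of the group. Otherwise a random member is already good enough.

The algorithm takes constants $1<K_1<K_2$ and $0<R<C(K_1)$. It handles lists with $d\le e^{Rm}$ and aims at the factor $K_2$. Put $c=1-1/K_1$. Choose $0<\delta<\min(c,1/4)$ so small that
$$R_2:=-\frac12\log\Big[\big(1-(c-\delta)^2\big)\frac{1+\delta}{1-\delta}\Big]>\frac R{1-2\delta},\qquad \frac{K_1(1+2\delta)^2(1+\delta)}{(1-\delta)^3}\le K_2. \tag{3}$$
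Choose $R_1$ with $R/(1-2\delta)<R_1<R_2$, and $B>1$ with $\delta C_0(B)>R$. Set
$$k=\lceil\sqrt m\,\rceil,\quad J=\lfloor(1-2\delta)m/k\rfloor,\quad d_j=de^{-R_1kj},\quad \tau=e^{-R_2k},\quad \beta=\sqrt{1-\delta^4/16}.$$

Divide the measurements into a first and a last group of $\lfloor\delta m\rfloor$ rows each, and $J$ further disjoint blocks $(A^{(j)},y^{(j)})$ of $k$ rows, $0\le j<J$.

**Algorithm 1** (CV sieve).

*Stage 1.* Let $q$ have the smallest CV residual on the first group, and call that residual $\hat\varepsilon_{\min}$. Put
$$r_0=2\sqrt{B\hat\varepsilon_{\min}},\qquad r_{\min}=\delta\sqrt{\hat\varepsilon_{\min}/2}.$$

*Stage 2.* Start with an empty shortlist and call $\mathrm{Sieve}(\{p:\|\hat x^p-\hat x^q\|\le r_0\},\hat x^q,r_0,0)$. Calls on an empty set are skipped. With $b_p=\hat x^p-z$, the call $\mathrm{Sieve}(S,z,r,j)$ does the following.

1. If $r\le r_{\min}$, shortlist one member of $S$ and return.
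2. Remove $I=\{p\in S:\|b_p\|\le(1-\delta)r\}$ from $S$, and call $\mathrm{Sieve}(I,z,\beta r,j)$.
3. While some $i\in S$ has a cap $D=\{p\in S:\cos(b_p,b_i)\ge\delta^2/2\}$ with $|D|>\tau d_j$, take the least such $i$. Remove $D$ from $S$, and call $\mathrm{Sieve}\big(D,\,z+\frac{\delta^2r}{4}\frac{b_i}{\|b_i\|},\,\beta r,\,j\big)$.
4. If $|S|\le d_{j+1}$, put $S'=S$. Otherwise shortlist a uniformly random member of $S$, and put
$$S'=\{p\in S:\cos(y^{(j)}-A^{(j)}z,\ A^{(j)}b_p)\ge c-\delta\}.$$
In either case, if $|S'|\le d_{j+1}$, call $\mathrm{Sieve}(S',z,r,j+1)$.

*Stage 3.* Return the shortlisted index with the smallest CV residual on the last group.

Sibling calls receive disjoint sets and the recursion has depth $O(\sqrt m)$. The running time is therefore polynomial in $d$, $N$ and $m$.

## 5 Other CV Matrices

Section 5 of [1] shows that Rademacher entries can lower the variance of the CV residual. One might also design the CV matrix after seeing the list. Neither change improves the threshold of Theorem 4 for fixed $K$.

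Call a rule *adaptive* if it chooses each of its $m$ measurement vectors freely, using the list and the earlier outcomes.

**Theorem 5.** Fix $K>1$ and suppose $mC(K)/\log d\to\gamma\in(0,1)$. There are lists such that, even with $\sigma=0$, every sequence of adaptive rules satisfies
$$\inf_x\ \mathbb P(\varepsilon_{\hat p}\le K\varepsilon_o)\to0 .$$

The proof is in Appendix G. It uses dense signals, since adaptivity is known to help in locating a dominant coordinate [15].

## 6 Conclusion

At high accuracy, the CV residual wastes half of the CV measurements in the worst case, in both general CV problems. Using the known geometry of the recovered signals removes this loss and attains the information-theoretic limit.

The guarantees hold for every list, including the iterates of OMP. The lower bounds concern worst-case lists, and a particular algorithm may produce easier ones. Coverage in Theorem 1(a) is non-asymptotic, but the savings are proved only as $d\to\infty$. We have not determined the best simultaneous accuracy when $\log d$ is proportional to $m$, nor the shortest intervals tailored to one fixed selection rule.

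## Appendix

### A Proof of Lemma 2

We may assume that $u$ and $v$ are unit vectors. Put $\rho=|\langle u,v\rangle|$. Each row of $(Gu,Gv)$ is centered Gaussian, with covariance at most $(1+\rho)I$ and of determinant $1-\rho^2$. Its density is therefore at most $\sqrt{(1+\rho)/(1-\rho)}$ times that of $\mathcal N(0,(1+\rho)I)$.

Under the latter law, the cosine is distributed as the coordinate $U_1$ of a uniform unit vector $U\in\mathbb R^k$. Since $U_1^2+U_2^2$ has the law $\mathrm{Beta}(1,(k-2)/2)$,
$$\mathbb P(|U_1|\ge t)\le\mathbb P(U_1^2+U_2^2\ge t^2)=(1-t^2)^{(k-2)/2}. \tag{4}$$
Multiplying by the density bound for $k$ rows proves the lemma. ∎

### B Proof of Lemma 3

By Lemma 1(b), with the stated probability,
$$|m_1^{-1}\langle G_1v_p,G_1v_q\rangle-\langle v_p,v_q\rangle|\le\zeta\|v_p\|\|v_q\|\quad\text{for all }p,q.$$
Note that $a=\sum_q\lambda_qv_q$ and $v_p-a=-b_p$. Put $\Lambda=\sum_q\lambda_q\varepsilon_q$, so that $\sum_q\lambda_q\|v_q\|\le\sqrt\Lambda$.

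The derivative of (2) at $\lambda$ toward the $p$-th vertex is nonnegative:
$$0\le\frac2{m_1}\langle G_1a,G_1(v_p-a)\rangle+\frac{4\zeta}{m_1}\Big(\|G_1v_p\|^2-\sum_q\lambda_q\|G_1v_q\|^2\Big).$$
The first term is at most
$$-2\langle a,b_p\rangle+2\zeta\big(\sqrt{\Lambda\varepsilon_p}+\Lambda\big)\le-2\langle a,b_p\rangle+\zeta(\varepsilon_p+3\Lambda).$$
The second is at most $4\zeta((1+\zeta)\varepsilon_p-(1-\zeta)\Lambda)\le5\zeta\varepsilon_p-3\zeta\Lambda$. Hence $2\langle a,b_p\rangle\le6\zeta\varepsilon_p$, and (1) gives the claim. ∎

### C Proof of Theorem 1

(a) Condition on the pilot. Then $w=G_2a$, so $\|w\|^2$ has the law of $\|a\|^2\chi_n^2$. With probability at least $1-\alpha/2$,
$$\big|\|a\|^2-\|w\|^2/n\big|\le\kappa\|w\|^2/n.$$

Fix $p$ with $b_p\ne0$, and write $a=\mu b_p+a'$ with $a'\perp b_p$. Then $w=\mu s_p+G_2a'$, and $G_2a'$ is independent of $s_p$. If $a'=0$, then $\langle w,s_p\rangle/\|s_p\|^2=\mu$ exactly. Otherwise, let $w'$ be the component of $w$ orthogonal to $s_p$. The ratio
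$$T_p=\frac{\sqrt{n-1}\,\langle G_2a',s_p\rangle}{\|s_p\|\,\|w'\|}$$
has Student's law with $n-1$ degrees of freedom. Since $\|w'\|\le\|w\|$ and $\langle a,b_p\rangle=\mu\|b_p\|^2$,
$$\Big|\frac{\|b_p\|^2\langle w,s_p\rangle}{\|s_p\|^2}-\langle a,b_p\rangle\Big|\le\frac{|T_p|\,\|b_p\|^2\|w\|}{\sqrt{n-1}\,\|s_p\|}. \tag{5}$$
With probability at least $1-\alpha/2$, all $|T_p|\le t$. Now apply (1).

(b) We have $n\sim m$ and $m_1\zeta^2\ge2\eta^{-1/3}\log d$. So the event of Lemma 3 has probability tending to one. By Lemma 1(b), uniformly in $p$,
$$\|w\|^2=(1+o_{\mathbb P}(1))n\|a\|^2,\qquad\|s_p\|^2=(1+o_{\mathbb P}(1))n\|b_p\|^2 .$$
Also $\kappa=O(n^{-1/2})=o(\eta)$.

The variable $T^2/(n-1)$ has the law of $U_1^2/(1-U_1^2)$ for $U$ uniform on the unit sphere of $\mathbb R^n$. Thus (4) gives
$$t^2/(n-1)\le(2d/\alpha)^{2/(n-2)}-1=(1+o(1))\eta^2 .$$
Consequently, uniformly in $p$,
$$h_p\le o_{\mathbb P}(\eta)\|a\|^2+(1+o_{\mathbb P}(1))\,2\eta\|a\|\|b_p\|\le(1+o_{\mathbb P}(1))\,\eta\,\varepsilon_p .$$
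The last step uses $2\|a\|\|b_p\|\le\|a\|^2+\|b_p\|^2$ and Lemma 3. ∎

### D Proof of Theorem 2

(a) The residuals are independent copies of $\chi_m^2/m$. For fixed $s>0$, Lemma 1(a) gives $\mathbb P(\hat\varepsilon_p\le1-s\eta)=d^{-s^2/2+o(1)}$. So the probability that some residual is this small tends to one for $s<\sqrt2$, and to zero for $s>\sqrt2$.

(b) Take $N=\lceil\eta m\rceil$, so that $\log d\ll N\ll m$. Random choice gives unit vectors $u_1,\dots,u_{\lfloor d/2\rfloor}\in\mathbb R^N$ with $\max_{i\ne j}|\langle u_i,u_j\rangle|\to0$. The list consists of all $\pm u_i$, with one repeated if $d$ is odd.

Draw $x\sim\mathcal N(0,\nu I)$ with $\nu=1/(m\sqrt\eta)$. Then $\|x\|^2\to0$ in probability. The errors of $\pm u_i$ are
$$\varepsilon_{\pm i}=2+\|x\|^2\mp2\langle x,u_i\rangle.$$
Fix $\theta'\in(\theta,1)$, and put $t_i=(\check\varepsilon_{-i}-\check\varepsilon_{+i})/4$. Outside an event of vanishing probability, the event in the theorem implies
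$$|t_i-\langle x,u_i\rangle|\le\theta\eta(1+\|x\|^2/2)\le\theta'\eta\quad\text{for all }i. \tag{6}$$

Given $(A,y)$, the signal is Gaussian with covariance $\Sigma=(A^{\mathsf T}A+\nu^{-1}I)^{-1}$. Since $N\ll m$ and $m\nu\to\infty$, we have $\|m\Sigma-I\|_{\rm op}\to0$ in probability.

By Anderson's inequality, a centered Gaussian law gives a translate of a symmetric convex set no more mass than the set itself. So the conditional probability of (6) is at most
$$\mathbb P\big(\max_i|\langle Z,u_i\rangle|\le\theta'\eta\big),\qquad Z\sim\mathcal N(0,\Sigma).$$
The variables $\sqrt m\langle Z,u_i\rangle$ have variances $1+o(1)$ and correlations $o(1)$, uniformly. Slepian's comparison with equicorrelated variables shows that their maximum exceeds $\theta'\sqrt{2\log d}$ with probability tending to one. Thus the success probability, averaged over $x$, tends to zero. ∎

### E Proof of Theorem 3

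With $u=\log K$,
$$C_0(K)=\frac{u^2}2\int_0^1(1-s)e^{-us}\,ds.$$
Hence $C_0(K)/u^2$ decreases in $u$ and is at most $1/4$. In particular $mu^2\to\infty$. For fixed $\delta\in(0,1)$, Chebyshev's inequality gives $K^{-\delta}\le\hat\varepsilon_o/\varepsilon_o\le K^\delta$ with probability tending to one. We work on this event.

Let $\gamma>1$. An index with $\varepsilon_p>K\varepsilon_o$ can be selected only if $\hat\varepsilon_p\le\varepsilon_p/K^{1-\delta}$. By Lemma 1(a), the probability that some index satisfies this is at most
$$d\exp\big(-(1-\delta)^2mC_0(K)\big),$$
which tends to zero for small $\delta$.

Let $\gamma<1$. Take $x=0$ and $\sigma=0$. With $e_p$ the coordinate vectors, take $\hat x^1=e_1$ and $\hat x^p=K^{(1+\delta)/2}e_p$ for $p\ge2$. Only index $1$ succeeds. The residuals are independent, and Lemma 1(a) gives, for $p\ge2$,
$$\mathbb P(\hat\varepsilon_p<K^{-\delta})=e^{-(1+o(1))mC_0(K^{1+2\delta})}\ge d^{-(1+2\delta)^2\gamma-o(1)} .$$
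For small $\delta$, some such index therefore beats index $1$ with probability tending to one. ∎

### F Proof of Theorem 4

Step 1 treats $\gamma<1$. For $\gamma>1$, we may pass to a subsequence on which $K$ converges. Steps 2 and 3 treat the limit $1$ and limits larger than $1$.

#### Step 1: The Lower Bound

Choose $K'>K$ with $C(K')/C(K)\to1$, and put $c=1-1/K'$. Take $\hat x^p=e_p$, $\sigma^2=1-c^2$ and $x=ce_P$, with $P$ uniform on $\{1,\dots,d\}$. Then $\varepsilon_P=2/K'$ and every other error equals $2$. So success means $\hat p=P$.

Let $Q$ be the law under which $A$ and $y$ are independent and standard Gaussian. Given $P=p$, the data have density $L(Ae_p,y)$ with respect to $Q$, where
$$L(u,y)=(1-c^2)^{-m/2}\exp\Big(\frac{\|y\|^2}2-\frac{\|y-cu\|^2}{2(1-c^2)}\Big). \tag{7}$$
When $u$ and $\xi$ are independent standard Gaussian vectors and $y=cu+\sqrt{1-c^2}\,\xi$,
$$\log L=mC(K')+\tfrac12(\|y\|^2-\|\xi\|^2).$$
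This has mean $mC(K')$ and variance $mc^2\le2mC(K')$. With $M=d^{(1+\gamma)/2}$, Chebyshev's inequality gives
$$\mathbb P(L>M)\to0. \tag{8}$$
Therefore, for every rule,
$$\mathbb P(\hat p=P)\le\mathbb P(L>M)+\frac Md\sum_pQ(\hat p=p)=\mathbb P(L>M)+\frac Md\to0 .$$

#### Step 2: The Case $K\to1$

Here $C(K)\sim(K-1)^2/2$, so $\eta\to0$ and $(K-1)/\eta\to\sqrt\gamma>1$. Select $\hat p$ to minimize $\tilde\varepsilon_p$. These centers do not depend on $\alpha$, so Theorem 1 gives
$$\max_p|\tilde\varepsilon_p/\varepsilon_p-1|\le(1+o_{\mathbb P}(1))\eta .$$
For the single index $o$, use (5) with $|T_o|=O_{\mathbb P}(1)$. The estimates of Appendix C then give $|\tilde\varepsilon_o/\varepsilon_o-1|=O_{\mathbb P}(m^{-1/2})=o_{\mathbb P}(\eta)$. Since $\tilde\varepsilon_{\hat p}\le\tilde\varepsilon_o$,
$$\varepsilon_{\hat p}/\varepsilon_o\le1+(1+o_{\mathbb P}(1))\eta,$$
which is at most $K$ with probability tending to one.

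#### Step 3: The Case $K\to K_\infty>1$

Choose $1<K_1<K_2<K_\infty$ and $R$ with $C(K_\infty)/\gamma<R<C(K_1)$. Eventually $d\le e^{Rm}$ and $K_2\le K$. We show that Algorithm 1 achieves the factor $K_2$ with probability tending to one. The notation is that of Section 4.2.

Call $p$ *good* if $\varepsilon_p\le K_1(1+2\delta)^2(1-\delta)^{-2}\varepsilon_o$.

*Initialization.* By Lemma 1 and the choice of $B$, with probability tending to one the first group satisfies $\hat\varepsilon_p\ge\varepsilon_p/B$ for all $p$, and $\hat\varepsilon_o\le2\varepsilon_o$. Assume this from now on. Then
$$\hat\varepsilon_{\min}/2\le\varepsilon_o\le\varepsilon_q\le B\hat\varepsilon_{\min}.$$
Hence $\|\hat x^o-\hat x^q\|\le r_0$, so $o$ belongs to the initial set. Also $r_{\min}\le\delta\sqrt{\varepsilon_o}$.

*Invariants.* Every call satisfies $|S|\le d_j$ and $\|\hat x^p-z\|\le r$ for $p\in S$. The size bound is enforced by the algorithm. The radius bound is preserved in line 2 because $\beta\ge1-\delta$.

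In line 3, put $u=b_i/\|b_i\|$ and $h=\delta^2r/4$. Each $p\in D$ has $\langle b_p,u\rangle\ge(1-\delta)r\delta^2/2\ge h$. Therefore
$$\|b_p-hu\|^2\le r^2-h^2=\beta^2r^2.$$
For large $m$ we have $d_J<1$, so every call has level $j<J$.

*Size of the shortlist.* Along any branch, the radius decreases at most
$$\ell=\lceil\log(r_0/r_{\min})/\log(1/\beta)\rceil$$
times, and $\ell$ is a constant. A call has at most $1+1/\tau$ children of smaller radius. A call is determined by its own level and by the level and chosen child at each decrease of radius. The number of calls is thus at most
$$J\big(1+J(1+1/\tau)\big)^\ell=e^{O(\sqrt m)} .$$
Each call shortlists at most one index. By Lemma 1(b), with probability tending to one, all shortlisted residuals in Stage 3 are accurate to a factor $1\pm\delta$. By (3), it remains to show that the shortlist contains a good index.

*Following the oracle.* The calls whose set contains $o$ form a finite chain. If the chain ends in line 1, the shortlisted index satisfies
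$$\sqrt{\varepsilon_p}\le\sqrt{\varepsilon_o}+2r_{\min}\le(1+2\delta)\sqrt{\varepsilon_o},$$
so it is good. Otherwise the chain ends in line 4, with $o\in S$ and $|S|>d_{j+1}$.

For each $j$, at most one call reaches line 4 in this state. Its $(S,z,r)$ depends only on the first group and the blocks before $j$. Condition on these, and put
$$a=v(z),\qquad X=\{p\in S:|\cos(a,b_p)|\ge\delta\}.$$
Let $X_+$ be the part of $X$ with positive cosine. After line 3, every cap has at most $\tau d_j$ members. Hence
$$\delta^2|X_+|^2\le\Big\|\sum_{p\in X_+}\frac{b_p}{\|b_p\|}\Big\|^2\le|X_+|\Big(\tau d_j+\frac{\delta^2}2|X_+|\Big).$$
The same holds for the negative part. Thus
$$|X|\le4\delta^{-2}\tau d_j=4\delta^{-2}e^{-(R_2-R_1)k}\,d_{j+1}. \tag{9}$$

**Situation 1:** $\cos(a,b_o)<c$. Line 2 ensures $\|b_o\|>(1-\delta)r$. By (1),
$$\varepsilon_o\ge(1-c)(\|a\|^2+\|b_o\|^2)\ge\frac{(1-\delta)^2}{K_1}(\|a\|^2+r^2).$$
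Each $p\in S\setminus X$ has $\varepsilon_p\le(1+\delta)(\|a\|^2+r^2)$ and is therefore good. By (9), the random member chosen in line 4 is good except with probability $e^{-\Omega(k)}$.

**Situation 2:** $\cos(a,b_o)\ge c$. Apply Lemma 1(b) with $\zeta=\delta/2$ to the pairs $(a,a)$, $(b_o,b_o)$ and $(a,b_o)$. Except with probability $e^{-\Omega(k)}$, the cosine tested for $o$ is at least
$$\frac{c-\delta/2}{1+\delta/2}\ge c-\delta,$$
so $o\in S'$. By Lemma 2 and the definition of $R_2$,
$$\mathbb E|S'|\le|X|+\frac{\tau d_j}{1-(c-\delta)^2}=O\big(e^{-(R_2-R_1)k}\big)\,d_{j+1}.$$
By Markov's inequality, $|S'|\le d_{j+1}$ except with probability $e^{-\Omega(k)}$. Outside these exceptional events, the chain continues.

Summed over the $J\le\sqrt m$ levels, the exceptional probabilities tend to zero. If no exceptional event occurs, the chain ends in line 1 or in Situation 1. In both cases a good index is shortlisted. ∎

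### G Proof of Theorem 5

Fix $K'>K$ with $\gamma'=\gamma C(K')/C(K)<1$. Put $c=1-1/K'$, $M=d^{(1+\gamma')/2}$ and $N=m^2$.

*Choosing the list.* Draw the recovered signals independently from $\mu=\mathcal N(0,I_N)$. Let
$$x=c\hat x^P+\sqrt{1-c^2}\,Z,$$
where $P$ is uniform and $Z\sim\mu$, independently of each other and of the list. The coordinates of $x-\hat x^p$ have variance $2/K'$ for $p=P$, and variance $2$ otherwise. Since $\log d=o(N)$, Lemma 1(b) shows that, with probability tending to one, $P$ is the only successful index. By Markov's inequality, the same holds conditionally on the list, for all lists outside a set of vanishing probability.

Let $\mu_d$ be the empirical measure of the list. The sets $\{f>0\}$, with $f$ a polynomial of degree at most two on $\mathbb R^N$, have VC dimension $V\le(N+1)^2$. We use the relative deviation inequality of Vapnik and Chervonenkis [16, Theorem 5.1], together with Sauer's lemma. With probability at least $1/2$, every such set $D$ satisfies
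$$\mu_d(D)\ge\mu(D)-\omega\sqrt{\mu(D)},\qquad\omega^2=\frac{4\big(V\log(2d+1)+\log8\big)}d . \tag{10}$$
Here $\omega^2=d^{-1+o(1)}$, because $m=O(\log d)$. Fix a list with both properties. It suffices to show that $\mathbb P(\hat p\ne P)\to1$, uniformly over adaptive rules.

*The likelihood of the outcomes.* We may fix the internal randomness of the rule. By Gram–Schmidt, we may also assume that its measurement vectors $a_1,\dots,a_m$ are orthonormal. They form the rows of a matrix $A(y)$, where $a_i$ depends only on $y_1,\dots,y_{i-1}$.

Given $P=p$ and the earlier outcomes, $y_i$ is normal with mean $c\langle a_i,\hat x^p\rangle$ and variance $1-c^2$. Thus $y$ has density $L_p(y)=L(A(y)\hat x^p,y)$ with respect to $Q=\mathcal N(0,I_m)$, with $L$ as in (7). It follows that
$$\mathbb P(\hat p\ne P)=\mathbb E_Q\frac1d\sum_{p\ne\hat p}L_p\ \ge\ \mathbb E_Q\frac1d\sum_p\min(L_p,M)-\frac Md . \tag{11}$$

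*Averaging over the list.* Fix $y$. For $s>0$, inequality (10) applies to
$$D_s=\{z\in\mathbb R^N:L(A(y)z,y)>s\}.$$
If $z\sim\mu$, then $u=A(y)z$ is standard Gaussian, and $\mathbb E_uL(u,y)=1$. Hence $\int_0^M\mu(D_s)\,ds\le1$. By (10) and the Cauchy–Schwarz inequality,
$$\frac1d\sum_p\min(L_p,M)=\int_0^M\mu_d(D_s)\,ds\ge\mathbb E_u\min(L(u,y),M)-\omega\sqrt M .$$

Now average over $y\sim Q$. The first term on the right becomes at least $\mathbb E[L\mathbf 1\{L\le M\}]$, with $u$ and $y$ independent. This is the probability of $\{L\le M\}$ under the correlated law in Step 1 of Appendix F. By (8), with $\gamma'$ in place of $\gamma$, it tends to one. Since $\omega\sqrt M\to0$ and $M/d\to0$, inequality (11) completes the proof. ∎
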